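\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hhat}{\widehat{h}}

\title{The Lowest Temperature for Domain Aggregation:\\
Optimal Allocation of Source Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
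A learner with $k$ source domains and no target labels must decide how much to rely on each source.
Domain Aggregation Networks choose weights $\av$ by minimizing a weighted bound on the target loss plus a penalty $\tau\|\av\|_2$, where $\tau$ is called the temperature.
We determine the lowest temperature at which any learner can match the optimum of this objective, when it may divide a budget of $km$ labelled examples among the sources.
We assume a bounded loss, a hypothesis class of complexity $d\le m$ (for example, VC dimension of order $d$), and known bounds on how far the target loss can exceed each source loss.
At constant confidence, and in the worst case over classes and possibly noisy domains, the optimal value of $m\tau^2$ is of order
\[
d\left(1+\frac{\log k}{\log(2+d/\log k)}\right)
\]
under adaptive sampling. If the sample sizes are chosen in advance, the leading factor $d$ becomes $d+\log k$.
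We also find the optimal dependence on the failure probability $\delta$ for $1/(10k)\le\delta\le1/10$.
Thus learning the weights costs only a constant factor exactly when $k$ is at most polynomial in $d$. With equal sample sizes, this requires $k=O(d)$.
\end{abstract}

\section{Introduction}
Labelled data often come from many places, of which only some resemble the place where a model will be used.
A speech recognizer for a new region, for instance, could be trained on recordings from hundreds of other regions.
Using many regions gives more data, while using only the best ones gives more relevant data.
If transcribing the recordings costs money, we must also decide how many to transcribe from each region.

\citet{wen2019} express the first of these decisions as an optimization problem.
Given $k$ sources with $m$ examples each, their Domain Aggregation Network (DARN) minimizes a weighted sum of source losses and discrepancies, plus the penalty $\tau\|\av\|_2$ on the weights.
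The penalty comes from a generalization bound in which $m/\|\av\|_2^2$ acts as an effective sample size, so that $s$ equally good sources are worth $sm$ examples.
That bound is proved for weights fixed before the data are seen, whereas DARN learns its weights.
This raises a question: how small can $\tau$ be, if a learner is to do as well as the best weights without knowing them?
We give the learner the same total of $km$ examples and let it divide them as it likes.
Our lower bounds therefore limit every change to the aggregation rule, the predictor or the sampling scheme.

We make three contributions.
First, we prove a lower bound on the temperature for all learners, including those that sample adaptively, know the target input distribution and predict outside the hypothesis class.
In the hard instances, each source either equals the target or has random labels.
Second, we give two algorithms that match this bound up to universal constants: a version of DARN with random, heavy-tailed sample sizes, and an elimination tournament in which discarded sources can return.
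The bounds match when the complexity $d$ of the class is at most $m$ and the failure probability lies in $[1/(10k),1/10]$.
Third, in this range we obtain two thresholds.
The temperature available to a learner that is told the best weights can be attained, up to a constant, exactly when $k$ is at most polynomial in $d$.
Adaptive sampling improves on a plan made in advance exactly when $d$ is of smaller order than $\log k$.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:method} states the results and the algorithms.
Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:hard} describes the hard instances, and Section~\ref{sec:conclude} lists open questions.
The appendices contain the proofs.

\section{Background on Domain Aggregation}
\label{sec:background}
A domain $P$ is a distribution on $\Xcal\times\Ycal$, so labels may be noisy.
The loss $L$ takes values in $[0,1]$, and $\Lcal_P(h)=\EE_P\,L(h(x),y)$.
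There are $k\ge2$ sources $S_1,\dots,S_k$, a target $T$ and a hypothesis class $\Hcal$.
The learner is given \emph{offsets} $b_i\ge0$ such that
\begin{equation}
\Lcal_T(h)\ \le\ g_{h,i}:=\Lcal_{S_i}(h)+b_i
\qquad\text{for all }h\in\Hcal,\ i\in[k].
\label{eq:offset}
\end{equation}
For deterministic labels and admissible losses, \citet{wen2019} obtain such an inequality from \citet{cortes2019}, with $b_i$ the discrepancy $\disc(T,S_i)$ plus a misspecification term.
It is the only link between sources and target in their proof.
Their algorithm keeps the discrepancy and drops the misspecification term.
Writing $\Delta$ for the probability simplex and $\gv_h=(g_{h,i})_{i\in[k]}$, the population optimum of their objective is
\begin{equation}
\OPT_\tau=\min_{h\in\Hcal}\ \min_{\av\in\Delta}\ \langle\gv_h,\av\rangle+\tau\|\av\|_2 .
\label{eq:opt}
\end{equation}
We assume throughout that minima over $\Hcal$ are attained and that suprema are measurable.

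We say that $\Hcal$ has \emph{complexity} $d\ge1$ if, for all finite sequences of points $(x_j,y_j)$ and real weights $w_j$,
\[
\EE\sup_{h\in\Hcal}\sum_j\varepsilon_jw_jL(h(x_j),y_j)\ \le\ \sqrt d\,\|w\|_2 ,
\]
where the $\varepsilon_j$ are independent uniform signs.
A finite class has complexity $\max\{1,\frac12\log|\Hcal|\}$.
Under the 0-1 loss, a class of VC dimension $V\ge1$ has complexity $O(V)$, by chaining \citep{boucheron2013}.
For independent examples, which need not be identically distributed, symmetrization and McDiarmid's inequality show that with probability at least $1-e^{-t}$,
\begin{equation}
\sup_{h\in\Hcal}\sum_jw_j\big(L(h(x_j),y_j)-\EE L(h(x_j),y_j)\big)
\ \le\ \|w\|_2\big(2\sqrt d+\sqrt{t/2}\big).
\label{eq:conc}
\end{equation}

Fix a failure probability $\delta$ and put $\ell=\log(1/\delta)$.
Suppose that a learner is told the optimal $\av$ in \eqref{eq:opt}, draws $m$ examples per source, and minimizes the weighted empirical loss.
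By \eqref{eq:offset} and \eqref{eq:conc}, its target loss is at most $\OPT_\tau$ with probability $1-\delta$, for a temperature satisfying
\begin{equation}
m\tau^2=O(d+\ell).
\label{eq:oracle}
\end{equation}
We call this the \emph{oracle temperature}.
It corresponds to the bound of \citet{wen2019}, with the complexity term also scaled by the effective sample size, as in \citet{blitzer2008}.

\section{Aggregation with a Sampling Budget}
\label{sec:method}
\subsection{Theory}
A learner draws at most $km$ labelled examples from the sources and returns a predictor $\widehat f$.
It may be randomized, and it sees no target labels.
It is \emph{planned} if it chooses the sample sizes $n_1,\dots,n_k$ before seeing any labelled example.
It is \emph{adaptive} if it may choose the source of each example after seeing the previous ones.
It \emph{achieves temperature} $\tau$ if
\[
\Pr\big(\Lcal_T(\widehat f)\le\OPT_\tau\big)\ge1-\delta
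\]
for all domains and offsets that satisfy \eqref{eq:offset}.

The letters $c,C$ denote positive universal constants, which may change from line to line. Define
\begin{equation}
\Gamma=(d+\kappa\ell)\left(1+\frac{\log k}{\log\big(2+d/(\kappa\ell)\big)}\right),
\qquad
\kappa=\begin{cases}\log k&\text{for planned learners,}\\ \min\{d,\log k\}&\text{for adaptive learners.}\end{cases}
\label{eq:gamma}
\end{equation}
Our main result is the following lower bound, proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $k\ge2$, $1\le d\le m$ and $1/(10k)\le\delta\le1/10$.
There is a finite class of binary classifiers, of complexity $d$ under the 0-1 loss, for which every planned or adaptive learner that achieves temperature $\tau$ satisfies
\[
m\tau^2\ \ge\ c\,\Gamma,
\]
with the corresponding $\kappa$ in \eqref{eq:gamma}.
This holds even if all domains share one known input distribution, all offsets are zero, and $\widehat f$ may be any classifier.
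\end{theorem}

The matching upper bound is proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Let $k\ge2$, $m\ge1$ and $1/(10k)\le\delta\le1/10$.
For every class of complexity $d$, there are a planned learner and an adaptive learner that return a member of $\Hcal$ and achieve a temperature with $m\tau^2\le C\,\Gamma$, each with its own $\kappa$.
\end{theorem}

For comparison, we record simple bounds for equal sample sizes (Appendix~\ref{app:equal}).
They do not match in general, but they suffice to locate a threshold.

\begin{proposition}
\label{prop:equal}
Under the conditions of Theorem~\ref{thm:lower}, suppose that $n_i=m$ for all $i$.
For the class in that theorem, achieving temperature $\tau$ requires $m\tau^2\ge c(d+\sqrt{dk})$.
For every class of complexity $d$, a temperature with $m\tau^2\le C(d+k)$ is achievable.
\end{proposition}

We draw four consequences, all in the worst case over classes and in the parameter range of Theorem~\ref{thm:lower}. Table~\ref{tab:rates} gives examples.
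(1)~The oracle temperature \eqref{eq:oracle} is achievable up to a constant if and only if $\log k=O(\log(2+d))$.
With equal sample sizes, the condition is $k=O(d)$.
Unequal sample sizes thus help even when nothing distinguishes the sources in advance.
(2)~For $d\le\log k$, the optimal $m\tau^2$ is of order $\ell\log^2k$ for planned learners and $d\ell\log k$ for adaptive ones.
For $d\ge\log k$, adaptivity gains at most a constant factor.
(3)~In \eqref{eq:oracle}, complexity and confidence add. When $d\le\log k$ and the weights are unknown, they multiply, even under adaptive sampling.
(4)~The proof of the lower bound uses only weights that are uniform on a subset of the sources, while the upper bound competes with the whole simplex.
These two benchmarks therefore have the same optimal temperature, up to constants.

\begin{table}[ht]
\centering
\caption{Order of the optimal $m\tau^2$ for $\delta=1/10$, $m\ge d$ and large $k$. The exponent $\epsilon\in(0,1)$ is fixed. The row for equal sizes gives lower bounds only.}
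\label{tab:rates}
\begin{tabular}{c||cccc}\hline
Learner & $d=1$ & $d=\log k$ & $d=\log^2k$ & $d=k^\epsilon$\\ \hline\hline
Equal sizes & $\sqrt k$ & $\sqrt{k\log k}$ & $\sqrt k\log k$ & $k^{(1+\epsilon)/2}$\\ \hline
Planned & $\log^2k$ & $\log^2k$ & $\log^3k/\log\log k$ & $k^\epsilon$\\ \hline
Adaptive & $\log k$ & $\log^2k$ & $\log^3k/\log\log k$ & $k^\epsilon$\\ \hline\hline
Told the best $\av$ & $1$ & $\log k$ & $\log^2k$ & $k^\epsilon$\\ \hline
\end{tabular}
\end{table}

These results do not contradict Theorem~2 of \citet{wen2019}, which concerns one fixed $\av$.
They measure how much of the effective sample size remains when $\av$ has to be learned.

\subsection{Algorithms}
\label{sec:algo}
Both algorithms rest on one property of the penalty.
Let $(h^*,\av^*)$ attain \eqref{eq:opt}, and define the \emph{gaps} $\gamma_i=[\OPT_\tau-g_{h^*,i}]_+$.
Then $\tau\|\av^*\|_2=\sum_i\alpha_i^*(\OPT_\tau-g_{h^*,i})\le\|\av^*\|_2\|\gamma\|_2$, so
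\begin{equation}
\sum_i\gamma_i^2\ \ge\ \tau^2 .
\label{eq:gaps}
\end{equation}
It takes roughly $1/\gamma_i^2$ examples to notice a gap $\gamma_i$.
Suppose that each source receives at least $n$ examples with probability proportional to $1/n$.
Then the expected number of gaps noticed is roughly proportional to $\sum_i\gamma_i^2$, however this sum is spread over the sources.

\textbf{Planned sampling}.
Let
\[
\rho=2+\frac{d}{\ell\log k},\qquad K=\max\{1,k/\ell\},\qquad
\Vcal=\big\{\min\{\rho^a,K\}:a=0,1,2,\dots\big\}.
\]
Draw independent $V_1,\dots,V_k\in\Vcal$ with $\Pr(V_i\ge v)=1/v$ for $v\in\Vcal$.
Take $n_i=\lfloor\mu V_i\rfloor$ examples from source $i$, where $\mu=m/(4|\Vcal|)$.
If $\sum_in_i>km$, draw nothing and return an arbitrary hypothesis.
Otherwise let $\widehat g_{h,i}$ be the empirical loss plus $b_i$, and minimize
\begin{equation}
\langle\widehat\gv_h,\av\rangle+\pen(\av),
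\qquad
\pen(\av)=R\sum_i\frac{\alpha_i}{\sqrt{n_i}}+D\sqrt{\sum_i\frac{\alpha_i^2}{n_i}},
\label{eq:planned}
\end{equation}
over $h\in\Hcal$ and weights supported on the sampled sources.
Here $R=\sqrt{8\log(20k)}$ and $D=8\sqrt d+\sqrt{8\ell}$.
A richer class leads to fewer distinct sample sizes, because several sources can share the cost of identifying one hypothesis.

\textbf{Halving with re-entry}.
This procedure is used when $d\le\log k$.
Let $J=\lceil\log_2k\rceil$, and let $\mu>0$ be a parameter.
In round $j=0,\dots,J$ there is a \emph{pool} of $2^{J+1-j}$ entries.
Each entry is a source, and repetitions are allowed.
The first pool contains every source. Round $j$ proceeds as follows.
\begin{enumerate}
\item For each entry $i$, draw $\lfloor\mu2^j\rfloor$ fresh examples and compute the score $\min_h\widehat g_{h,i}$. If no examples are drawn, the scores are arbitrary.
\item If $j<J$, keep the quarter of the entries with the lowest scores. Add equally many new entries, drawn independently and uniformly from $[k]$.
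\item If $j=J$, return the entry with the lowest score and its minimizing hypothesis.
\end{enumerate}
The adaptive learner spends half of its budget on $\lceil\ell\rceil$ independent runs.
It spends the other half on estimating $g_{h,i}$ for each returned pair, and outputs the hypothesis of the best pair.

\subsection{Complexity}
For a fixed $h$, the weights in \eqref{eq:planned} can be computed as in DARN.
Let $a_i=\widehat g_{h,i}+R/\sqrt{n_i}$, and let $v$ solve $\sum_in_i[v-a_i]_+^2=D^2$.
By the Cauchy--Schwarz inequality, the minimum over $\av$ equals $v$ and is attained at $\alpha_i\propto n_i[v-a_i]_+$.
Each bisection step for $v$ costs $O(k)$.
The outer problem over $h$ need not be convex, and we make no claim about its running time.
The halving learner solves $O(k\ell)$ ordinary single-source empirical risk minimization problems.

\section{Related Work}
\label{sec:related}
Bounds for fixed source weights go back to \citet{blitzer2008}.
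\citet{konstantinov2019} choose weights from a trusted labelled sample, using the square-root term that appears in \eqref{eq:planned}.
\citet{mansour2021} compete with the best mixture at an additive cost $\widetilde O(\sqrt{k/m_0})$, using $m_0$ target labels.
\citet{hanneke2022}, \citet{hanneke2026} and \citet{chakraborty2026} prove limits on adapting to unknown relations between the sources and the target.
These works take the sample sizes as given.
Here the offsets are known and the learner chooses the sample sizes, yet a cost remains.
On-demand sampling is also studied in multi-distribution learning \citep{haghtalab2022}, where the goal is a small loss on the worst source.

With one hypothesis and equal sample sizes, \eqref{eq:gaps} is related to testing distance from an orthant \citep{blanchard2018} and to estimating a minimum mean \citep{carpentier2021}.
The shallow-sample calculations in our proof follow the second-moment method for sparse mixtures \citep{ingster1997,donoho2004}.
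That adaptive sampling can save a factor $\log k$ in sparse problems is known from \citet{haupt2011}.

For bounded $d$, our problem is close to finding a good arm in a bandit when the number of good arms is unknown.
\citet{katz2020}, \citet{deheide2021} and \citet{zhao2023} give guarantees for versions of that problem, with logarithmic factors in their upper bounds.
The closest lower-bound idea is due to \citet{carpentier2016}, who show that not knowing the difficulty of an instance costs a factor $\log k$ in fixed-budget best-arm identification.
Like them, we add up the demands that different instances place on one allocation.
Our halving procedure builds on median elimination \citep{evendar2006}, sequential halving \citep{karnin2013} and the brackets of Hyperband \citep{li2018}.
Our planned allocation is a form of Levin's work investment strategy \citep{levin1987,goldreich2014}.
These allocation problems have no hypothesis shared among the arms.
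To our knowledge, the dependence on $d$ in \eqref{eq:gamma} and the resulting thresholds for planned and adaptive learners are new.

\section{Hard Instances}
\label{sec:hard}
\textbf{Setup}.
Let $M=\lceil e^d\rceil\ge3$.
In every domain, $x$ is uniform on $\{\pm1\}^M$, so all discrepancies between input distributions vanish.
The class consists of the coordinate functions $x\mapsto x_h$, $h\in[M]$.
It has complexity $d$ because $\frac12\log M\le d$.

An instance is given by a coordinate $h$, a bias $r\in(0,1]$ and a set $G\subseteq[k]$ of \emph{relevant} sources.
In the target and in the relevant sources, $y\in\{\pm1\}$ has conditional mean $rx_h$.
In all other sources, $y$ is an independent uniform sign.
Then \eqref{eq:offset} holds with $b_i=0$.

For any classifier $f$, we have $\Lcal_T(f)=\frac12-\frac r2\EE[f(x)x_h]$.
Uniform weights on $G$ give $\OPT_\tau\le\frac12-\frac r2+\tau/\sqrt{|G|}$.
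Hence
\begin{equation}
\tau/\sqrt{|G|}<r/4\ \text{ and }\ \Lcal_T(\widehat f)\le\OPT_\tau
\quad\Longrightarrow\quad \EE_x[\widehat f(x)x_h]>1/2 .
\label{eq:reduce}
\end{equation}
At most one coordinate has the last property, because $\EE|x_h+x_{h'}|=1$ for $h\ne h'$.
Let $\hhat$ be that coordinate, or an arbitrary one if there is none.
Whenever $\tau/\sqrt{|G|}<r/4$, a learner that achieves $\tau$ must have $\hhat=h$ with probability at least $1-\delta$.

\textbf{Analysis}.
We outline the argument of Appendix~\ref{app:lower} for constant $\delta$.
Take about $s$ relevant sources and $r$ of order $\tau/\sqrt s$.
Sources with far fewer than $\kappa/r^2$ examples reveal almost nothing.
Drawing more than $(d+\kappa)/r^2$ examples from one source brings no further benefit.
The learner must place about $(d+\kappa)k/(sr^2)$ examples on sources whose sample sizes lie in the window between these two limits.
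For the penalty $\|\av\|_2$, this number is of order $(d+\kappa)k/\tau^2$ for every $s$.
The window, however, moves with $s$, and about $1+\log k/\log(2+d/\kappa)$ such windows are disjoint.
The learner does not know $s$, so it must pay for all of them.
The main work is to show that an adaptive learner cannot steer its examples towards the relevant sources before it has identified $h$.

\section{Conclusion and Future Work}
\label{sec:conclude}
For known offsets, $d\le m$ and $1/(10k)\le\delta\le1/10$, we have found the lowest worst-case temperature at which the domain aggregation objective can be matched with $km$ source examples.
Once $d\ge\log k$, a random plan made in advance is optimal up to constants.
Several questions remain.
Our bounds for equal sample sizes do not match, and we have not treated smaller $\delta$.
Our hard instances use noisy labels, so they do not settle the case of deterministic labels with the misspecification term included in the offsets.
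It would also be useful to combine the allocation problem with the estimation of the offsets.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We use the instances of Section~\ref{sec:hard}.
Fix a learner that achieves $\tau$. We may take $\tau>0$, since every larger temperature is also achieved.
Note that $2<\ell\le5\log k$.

The \emph{transcript} of a run consists of the learner's random seed and the examples it draws.
We imagine that each source holds an infinite list of examples, which the learner reads in order.
Let $P_0$ and $\EE_0$ refer to the run in which every source has random labels.
For the $t$th example of source $i$, put $\xi_{i,t,h}=yx_h$.
Under $P_0$, these are independent uniform signs over all $i,t,h$.
An example from a relevant source has density $1+r\xi_{i,t,h}$ with respect to one with a random label.
Given $h$ and $G$, the transcript therefore has density $\prod_{i\in G}\Lambda_{i,h}(n_i)$ with respect to $P_0$, where
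\[
\Lambda_{i,h}(n)=\prod_{t\le n}(1+r\xi_{i,t,h}).
\]

\subsection{Preliminary reductions}
We use Fano's inequality in the following form.
If $\hhat=h$ has average probability $q$ under laws $P_1,\dots,P_M$, then
\begin{equation}
\frac1M\sum_h\mathrm{KL}(P_h\|P_0)\ \ge\ q\log M-\log2\ \ge\ (q-0.7)\,d .
\label{eq:fano}
\end{equation}

\begin{lemma}
\label{lem:base}
$m\tau^2\ge d/200$.
\end{lemma}
\begin{proof}
Suppose not. Take $G=[k]$ and $r=5\tau/\sqrt k$, which is less than $1$ because $m\ge d$.
By \eqref{eq:reduce}, $q\ge0.9$.
Each example contributes at most $r^2$ to the divergence, so the left side of \eqref{eq:fano} is at most $r^2km<d/8$.
The right side is at least $d/5$, a contradiction.
\end{proof}

For bounded $k$ we have $\Gamma=O(d)$, and Lemma~\ref{lem:base} proves the theorem.
For the rest of this appendix, $k$ exceeds a sufficiently large universal constant.
We may also assume $m\tau^2\le\Gamma$, which gives $\tau^2=O(\log^3k)$ because $m\ge d$.

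For a real \emph{scale} $s\in[k^{1/20},k^{1/10}]$, set
\begin{equation}
p=\frac sk,\qquad r=\frac{6\tau}{\sqrt s},\qquad\text{so that}\qquad
pr^2=\frac{36\tau^2}{k},\quad kp^2\le k^{-4/5},\quad p,r\le\frac12 .
\label{eq:scale}
\end{equation}
Let $P_h$ be the law of $G$ and the transcript when the coordinate is $h$ and each source is relevant independently with probability $p$.
With probability at least $1-e^{-s/8}$ we have $|G|\ge s/2$, and then $\tau/\sqrt{|G|}<r/4$.
By \eqref{eq:reduce} and $\delta\ge1/(10k)$,
\begin{equation}
\frac1M\sum_hP_h(\hhat\ne h)\ \le\ \delta+e^{-s/8}\ \le\ \tfrac32\,\delta .
\label{eq:error}
\end{equation}
The law $P_0$ does not depend on $s$.
We will show that each scale forces the learner to spend examples under $P_0$, and then integrate over the scales.

\subsection{Narrow windows}
Here we prove that $m\tau^2\ge c\kappa\ell\log k$.
Put $u=\kappa/(4r^2)$, and define
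\[
O=\{i:n_i>u\},\qquad \nu_i=\min\{n_i,\lfloor u\rfloor\},\qquad
\overline\Lambda_i=\frac1M\sum_h\Lambda_{i,h}(\nu_i).
\]

\begin{lemma}
\label{lem:narrow}
$\sum_i\EE_0\big[\overline\Lambda_i\one\{i\in O\}\big]\ge\ell/(7p)$.
\end{lemma}
\begin{proof}
Call the sum $S$, and let $Z_h=\prod_i(1-p+p\Lambda_{i,h}(\nu_i))$.
Under $P_0$, this is the conditional expectation of $\prod_i(1-p+p\Lambda_{i,h}(\lfloor u\rfloor))$ given the transcript.
It therefore has mean $1$.
Since $r^2u\le\frac14\log k$, its variance is at most
\[
\big(1+p^2e^{r^2u}\big)^k-1\ \le\ \exp(k^{-11/20})-1 .
\]
Let $X_h=2p\sum_{i\in O}\Lambda_{i,h}(\nu_i)$.
Summing the density of the transcript over all $G$ disjoint from $O$ gives
\begin{align*}
P_h(\hhat\ne h,\ G\cap O=\emptyset)
&=\EE_0\Big[\one\{\hhat\ne h\}\,Z_h\prod_{i\in O}\frac{1-p}{1-p+p\Lambda_{i,h}(\nu_i)}\Big]\\
&\ge\EE_0\big[\one\{\hhat\ne h\}\,Z_h\,e^{-X_h}\big].
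\end{align*}
Now draw $h$ uniformly, independently of a transcript with law $P_0$. Then $X_h$ has mean $2pS$.
As $M\ge3$, Chebyshev's inequality shows that the event $\{\hhat\ne h,\ Z_h\ge0.9\}$ has probability at least $0.6$.
Jensen's inequality conditional on this event, together with \eqref{eq:error}, gives
\[
\tfrac32\,\delta\ \ge\ 0.9\cdot0.6\cdot e^{-2pS/0.6}\ \ge\ \tfrac12\,e^{-10pS/3}.
\]
Since $3\delta\le\sqrt\delta$, we obtain $pS\ge3\ell/20\ge\ell/7$.
\end{proof}

The next lemma limits the benefit of screening a source with a few examples.
The exponent $2$ matters: with exponent $1$, the integral over scales below would lose a logarithm.

\begin{lemma}
\label{lem:screen}
For every $i$, $\EE_0\big[\overline\Lambda_i\one\{i\in O\}\big]\le C\,\EE_0\min\{1,(n_i/u)^2\}$.
\end{lemma}
\begin{proof}
For a planned learner, $n_i$ is independent of the examples, so the left side equals $P_0(n_i>u)$.

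Now consider an adaptive learner, for which $r^2u\le d/4$. We drop the index $i$.
Let $\mathcal F_t$ be generated by the seed, the lists of all other sources, and the first $t$ examples of this source.
Then $\nu\le u$ is a stopping time.
We use Burkholder's inequality \citep{burkholder1973}: a martingale started at zero satisfies $\EE\max_t|N_t|^4\le C\,\EE\big(\sum_t(N_t-N_{t-1})^2\big)^2$.

Let $\Lambda_h^*=\max_{t\le\nu}\Lambda_h(t)$.
If $\Lambda_h^*\ge2$, the random walk $\sum_{t'\le t}\xi_{t',h}$ reaches $(\log2)/r$ by time $\nu$.
Burkholder's and Markov's inequalities thus give $P_0(\Lambda_h^*\ge2)\le Cr^4\,\EE_0\nu^2$.
When $\Lambda_h$ first reaches $2$, its value is at most $3$. Also, $\EE_0(1+r\xi)^4\le e^{7r^2}$.
Doob's $L^4$ inequality, applied from that time on, bounds the conditional mean of $(\Lambda_h^*)^4$ by $Ce^{7r^2u}$.
Therefore
\begin{equation}
\EE_0\big[\nu^2(\Lambda_h^*)^4\big]\ \le\ C\big(1+(r^2u)^2e^{7r^2u}\big)\,\EE_0\nu^2 .
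\label{eq:fourth}
\end{equation}

Next, reveal the $M$ signs of each example one at a time.
Then $\overline\Lambda-1$ is the final value of a martingale whose squared increments sum to
\[
\frac{r^2}{M^2}\sum_{t<\nu}\sum_h\Lambda_h(t)^2\ \le\ \frac{r^2\nu}{M}\cdot\frac1M\sum_h(\Lambda_h^*)^2 .
\]
By Burkholder's inequality, Jensen's inequality and \eqref{eq:fourth},
\[
\EE_0(\overline\Lambda-1)^4\ \le\ C\,\frac{(r^2u)^2\big(1+(r^2u)^2e^{7r^2u}\big)}{M^2}\,\EE_0(\nu/u)^2\ \le\ C\,\EE_0(\nu/u)^2 .
\]
The last step uses $r^2u\le d/4$ and $M^2\ge e^{2d}$.
The lemma follows from $\overline\Lambda\le2+(\overline\Lambda-1)^4$.
\end{proof}

By Lemmas~\ref{lem:narrow} and~\ref{lem:screen} and \eqref{eq:scale}, every scale satisfies
\[
u\sum_i\EE_0\min\{1,(n_i/u)^2\}\ \ge\ \frac{c\,u\ell}{p}\ \ge\ \frac{c\,\kappa\ell k}{\tau^2}.
\]
Since $u$ is proportional to $s$, the variable $\log u$ ranges over an interval of length $(\log k)/20$.
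We integrate with respect to $du/u$ over this range.
Because $\int_0^\infty\min\{1,(n/u)^2\}\,du=2n$, the left side integrates to at most $2km$. Hence
\begin{equation}
m\tau^2\ \ge\ c\,\kappa\ell\log k .
\label{eq:narrow}
\end{equation}

\subsection{Wide windows}
Assume now that $d\ge C_0\ell\log k$, where $C_0$ is a sufficiently large universal constant. In this subsection, set
\[
w=\frac{\log k}{4r^2},\qquad u=\frac{d}{\ell r^2}>w,\qquad
\varphi(n)=\min\{n,u\}\,\one\{n>w\},\qquad O=\{i:n_i>u\}.
\]

\begin{lemma}
\label{lem:wide}
$p\sum_i\EE_0\varphi(n_i)\ge10^{-4}\,\ell u$.
\end{lemma}
\begin{proof}
Suppose not. Then the event $\Acal=\{p\sum_i\varphi(n_i)\le\ell u/1000\}$ has $P_0(\Acal)\ge0.9$.
On $\Acal$ we have $p|O|\le\ell/1000$.
We will contradict \eqref{eq:error}.

\emph{Step 1: a stopped experiment.}
Let $Z_h=\prod_i(1-p+p\Lambda_{i,h})$, where each $\Lambda_{i,h}$ is evaluated at the number of examples drawn so far from source $i$.
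This is the running likelihood ratio of the transcript under $P_h$ with respect to $P_0$.
An example from source $i$ multiplies $Z_h$ by $1+r\pi\xi$, where $\xi$ is its $h$th sign and
\[
\pi=\frac{p\Lambda_{i,h}}{1-p+p\Lambda_{i,h}}\ \le\ \min\{1,\,2p\Lambda_{i,h}\}
\]
is evaluated just before the draw.
Say that an \emph{alarm} occurs when $Z_h$ first reaches $\sqrt M$.
Let $\sigma_h$ be the time of the alarm, or the end of the run if there is none.
At time $\sigma_h$ we have $Z_h\le2\sqrt M$.

Let $Q_h$ be the experiment that follows $P_h$ up to time $\sigma_h$, after which all sources give random labels.
Let $Q$ draw $h$ uniformly and then run $Q_h$.
Finally, let $Q_0$ draw a transcript from $P_0$ and, independently, a set $G$ that contains each source with probability $p$.

\emph{Step 2: the transcript says little about any small part of $G$.}
Fix $I\subseteq[k]$.
Under $Q_h$ and conditionally on $I\subseteq G$, the complete transcript has density
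\[
Y_{I,h}=\prod_{i\in I}\Lambda_{i,h}\prod_{i\notin I}(1-p+p\Lambda_{i,h}),
\qquad\text{evaluated at time }\sigma_h,
\]
with respect to $P_0$.
Under $P_0$, this is the final value of a martingale with mean $1$.
Each increment is a predictable multiple of the $h$th sign of the new example.
The variables $Y_{I,1},\dots,Y_{I,M}$ are therefore uncorrelated.
Moreover $0\le p^{|I|}Y_{I,h}\le2\sqrt M$, so the average of $p^{|I|}Y_{I,h}$ over $h$ has variance at most $2M^{-1/2}$.
For every bounded function $F$ of the transcript, it follows that
\begin{equation}
\Big|\EE_Q\big[F\,\one\{I\subseteq G\}\big]-\EE_{Q_0}\big[F\,\one\{I\subseteq G\}\big]\Big|
\ \le\ 2M^{-1/4}\|F\|_\infty .
\label{eq:lowdeg}
\end{equation}

\emph{Step 3: the relevant sources may receive few examples.}
Put
\[
X=|G\cap O|,\qquad B=\frac{10}{\ell u}\sum_{i\in G\setminus O}\varphi(n_i),\qquad j=\lceil\ell\rceil .
\]
The Bonferroni inequalities say that $\sum_{a<j}(-1)^a\binom Xa$ differs from $\one\{X=0\}$ by at most $\binom Xj$.
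So the variable
\[
\Phi=\one_{\Acal}\Big[(1-B)\sum_{a<j}(-1)^a\binom Xa-(1+B)\binom Xj\Big]
\]
satisfies
\[
\one_{\Acal}\Big[(1-B)\one\{X=0\}-2(1+B)\binom Xj\Big]\ \le\ \Phi\ \le\ \one\{X=0,\ B\le1\}.
\]
Under $Q_0$, condition on a transcript in $\Acal$.
Then $X$ and $B$ are independent, and
\[
\EE B\le0.01,\qquad
\Pr(X=0)=(1-p)^{|O|}\ge\delta^{1/500},\qquad
\EE\binom Xj\le\Big(\frac{e\,p|O|}{j}\Big)^j\le\delta^5 .
\]
Hence $\EE_{Q_0}\Phi\ge0.89\,\delta^{1/500}-3\delta^5$.

The variable $\Phi$ is a multilinear polynomial of degree at most $j+1$ in the indicators $\one\{i\in G\}$.
Its coefficients depend only on the transcript, and their absolute values are at most $\max\{1,10/\ell\}\le5$.
By \eqref{eq:lowdeg}, its means under $Q$ and $Q_0$ differ by at most $10(k+1)^{j+1}e^{-d/4}$.
This is at most $1/k$ when $C_0$ is large. Thus
\begin{equation}
Q(X=0,\ B\le1)\ \ge\ 0.89\,\delta^{1/500}-3\delta^5-1/k .
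\label{eq:few}
\end{equation}

\emph{Step 4: in that case an alarm is unlikely.}
Let $A$ be the running sum of $r^2\pi$ over the draws from relevant sources, up to time $\sigma_h$.
Given $h$, $G$ and the past, the factor $1+r\pi\xi$ for a draw from source $i$ has mean $1+r^2\pi\one\{i\in G\}$.
So $Z_he^{-A}$, stopped at $\sigma_h$, is a nonnegative supermartingale under $Q_h$ with initial value $1$.

We split $A$ according to whether a draw is among the first $\lfloor w\rfloor$ from its source.
On the event $\{X=0,B\le1\}$, the later draws contribute at most $r^2\ell u/10=d/10$.
For the earlier draws we may compute under $P_h$, which agrees with $Q_h$ up to $\sigma_h$, and include examples that are never read.
For a relevant source, $\Lambda_{i,h}(t)$ has mean $(1+r^2)^t$.
The expected contribution of the earlier draws is therefore at most
\[
kp\sum_{t<\lfloor w\rfloor}2pr^2(1+r^2)^t\ \le\ 2kp^2e^{r^2w}\ \le\ 2k^{-1/2}.
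\]
This contribution exceeds $1$ with probability at most $2k^{-1/2}$.
When it does not, an alarm on the event $\{X=0,B\le1\}$ forces $Z_he^{-A}\ge e^{0.4d-1}$ at time $\sigma_h$.
By Markov's inequality,
\begin{equation}
Q(\text{alarm},\ X=0,\ B\le1)\ \le\ 2k^{-1/2}+e^{1-0.4d}.
\label{eq:alarm}
\end{equation}

\emph{Step 5: without an alarm, the learner is usually wrong.}
We have $Q_h(\text{no alarm},\ \hhat=h)\le\sqrt M\,P_0(\hhat=h)$.
The average of this bound over $h$ is $M^{-1/2}$.
On runs with no alarm, $Q_h$ and $P_h$ coincide.
Combining these facts with \eqref{eq:few}, \eqref{eq:alarm} and $d\ge C_0\ell\log k$ gives
\[
\frac1M\sum_hP_h(\hhat\ne h)\ \ge\ 0.89\,\delta^{1/500}-3\delta^5-O(k^{-1/2}).
\]
For $1/(10k)\le\delta\le1/10$ and large $k$, the right side exceeds $\frac32\delta$. This contradicts \eqref{eq:error}.
\end{proof}

By Lemma~\ref{lem:wide} and \eqref{eq:scale}, every scale satisfies $\sum_i\EE_0\varphi(n_i)\ge c\,dk/\tau^2$.
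The ratio $\lambda=u/w=4d/(\ell\log k)$ does not depend on $s$, and
\[
\int_0^\infty\min\{n,u\}\,\one\{n>u/\lambda\}\,\frac{du}{u}=n(1+\log\lambda).
\]
Integrating over the scales as before gives
\begin{equation}
m\tau^2\ \ge\ \frac{c\,d\log k}{1+\log\big(4d/(\ell\log k)\big)} .
\label{eq:wide}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $d<C_0\ell\log k$, then $d=O(\kappa\ell)$ for either choice of $\kappa$.
So $\Gamma=O(\kappa\ell\log k)$, and \eqref{eq:narrow} proves the claim.
If $d\ge C_0\ell\log k$, then $\kappa=\log k$ for both kinds of learner, and $d+\kappa\ell\le2d$.
The claim then follows by adding Lemma~\ref{lem:base} and \eqref{eq:wide}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
If $\OPT_\tau\ge1$, every predictor meets the requirement.
So we assume $\OPT_\tau<1$, and all gaps then lie in $[0,1]$.

\subsection{Planned sampling}
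\begin{lemma}
\label{lem:uniform}
Fix the sample sizes.
With probability at least $1-\delta/3$, every $h$ and every $\av\in\Delta$ supported on the sampled sources satisfy $|\langle\widehat\gv_h-\gv_h,\av\rangle|\le\pen(\av)$.
\end{lemma}
\begin{proof}
Let $z_i(h)=\sqrt{n_i}\,(\widehat g_{h,i}-g_{h,i})$.
For a fixed unit vector $\beta$, \eqref{eq:conc} gives $\sup_h\langle\beta,z(h)\rangle\le2\sqrt d+\sqrt{t/2}$ with probability at least $1-e^{-t}$.
For each nonempty set $I$ of sampled sources, take a $\frac12$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points.
Apply the bound to each point with $t=\ell+|I|\log(20k)$.
The total failure probability is at most $\delta\sum_{a\ge1}4^{-a}=\delta/3$.
Outside this event, for all $h$ and $I$,
\[
\|z_I(h)\|_2\ \le\ 4\sqrt d+\sqrt{2\ell}+\sqrt{2|I|\log(20k)}\ =\ \tfrac12D+\tfrac12R\sqrt{|I|}.
\]
Take $I=\{i:|z_i(h)|>R\}$. Then $R\sqrt{|I|}\le\|z_I(h)\|_2$, so $\|z_I(h)\|_2\le D$.
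In the sum $\sum_i\alpha_iz_i(h)/\sqrt{n_i}$, use $|z_i(h)|\le R$ outside $I$ and the Cauchy--Schwarz inequality on $I$.
\end{proof}

On the event of Lemma~\ref{lem:uniform}, \eqref{eq:offset} shows that the output satisfies
\begin{equation}
\Lcal_T(\widehat f)\ \le\ \min_{\av}\ \langle\gv_{h^*},\av\rangle+2\,\pen(\av).
\label{eq:basic}
\end{equation}
It remains to check the budget and to find weights that make the right side at most $\OPT_\tau$.

\emph{The budget.}
If $K=1$, then all $V_i$ equal $1$ and the budget is respected.
Otherwise $K=k/\ell$.
Since $V_i\le K$ and $\EE V_i\le|\Vcal|$, we have $\EE e^{V_i/K}\le e^{2|\Vcal|/K}$. Hence
\[
\Pr\Big(\sum_in_i>km\Big)\le\Pr\Big(\sum_iV_i>4k|\Vcal|\Big)\le e^{-2k|\Vcal|/K}\le\delta^2 .
\]

\emph{The weights.}
For each $i$ with $\mu K\gamma_i^2\ge32R^2$, let $v_i$ be the least element of $\Vcal$ with $\mu v_i\gamma_i^2\ge32R^2$, and put
\[
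Y_i=\mu v_i\gamma_i^2\,\one\{V_i\ge v_i\},\qquad\text{so that}\qquad\EE Y_i=\mu\gamma_i^2 .
\]
For all other $i$, put $Y_i=0$.
By \eqref{eq:gaps} and $k/K\le\ell$,
\[
E:=\sum_i\EE Y_i\ \ge\ \mu\tau^2-32R^2\ell .
\]
Both $D^2$ and $\rho R^2\ell$ are $O(d+\ell\log k)$.
So $\mu\tau^2\ge C(d+\ell\log k)$ ensures $E\ge\max\{64D^2,\,512\rho R^2\ell\}$.

If $v_i=1$, then $Y_i$ is constant. If $v_i>1$, the minimality of $v_i$ gives $Y_i\le32\rho R^2$.
We split the constant terms into pieces of at most this size and apply Chernoff's bound:
\[
\Pr\Big(\sum_iY_i<E/2\Big)\ \le\ \exp\Big(-\frac{E}{256\rho R^2}\Big)\ \le\ \delta^2 .
\]
Suppose that $\sum_iY_i\ge E/2$, and let $I=\{i:Y_i>0\}$.
For $i\in I$ we have $\mu V_i\ge1$, because $\gamma_i\le1$.
So $n_i\ge\mu V_i/2$, and $n_i\gamma_i^2\ge Y_i/2\ge16R^2$.
It follows that $W:=\sum_{i\in I}n_i\gamma_i^2\ge E/4\ge16D^2$.

Take $\alpha_i=n_i\gamma_i/A$ on $I$ and zero elsewhere, where $A=\sum_{i\in I}n_i\gamma_i$. Then
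\[
\langle\gv_{h^*},\av\rangle=\OPT_\tau-\frac WA,
\qquad
2\,\pen(\av)=\frac{2R\sum_{i\in I}\sqrt{n_i}\,\gamma_i+2D\sqrt W}{A}\ \le\ \frac{W/2+W/2}{A}.
\]
By \eqref{eq:basic}, $\Lcal_T(\widehat f)\le\OPT_\tau$.
The total failure probability is at most $\delta/3+2\delta^2\le\delta$.
Since $m=4|\Vcal|\mu$ and $|\Vcal|\le2+\log k/\log\rho$, the condition on $\mu\tau^2$ holds when $m\tau^2\ge C\,\Gamma$ with $\kappa=\log k$.
This proves the planned case. It also proves the adaptive case when $d\ge\log k$.

\subsection{Adaptive sampling}
\begin{lemma}
\label{lem:halving}
Halving with re-entry draws at most $4k\mu(J+1)$ examples.
If $\OPT_\tau<1$ and $\mu\tau^2\ge7\cdot140^2d$, then with probability at least $0.94$ it returns a pair with $g_{h,i}\le\OPT_\tau$.
\end{lemma}
\begin{proof}
Each round draws at most $2^{J+1}\mu\le4k\mu$ examples.
Let $\theta_i=\min_hg_{h,i}$ and $\epsilon_j=\sqrt{d/(\mu2^j)}$.
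Call source $i$ \emph{eligible} in round $j$ if $\gamma_i\ge140\epsilon_j$.
In that case $\theta_i\le\OPT_\tau-140\epsilon_j$, and $\mu2^j\ge1$ because $\gamma_i\le1$.

\emph{Some pool contains an eligible source.}
This is certain if a source is eligible in round $0$, so suppose that none is.
The sources that are never eligible have total squared gap at most $140^2k\epsilon_J^2\le140^2d/\mu$.
Every other source has a first eligible round $j(i)\ge1$.
It is not eligible one round earlier, so $2^{-j(i)}\ge\mu\gamma_i^2/(2\cdot140^2d)$.
By \eqref{eq:gaps}, $\sum_i2^{-j(i)}\ge(7-1)/2=3$.
The pool of round $j\ge1$ has $2^{J-j}\ge k2^{-j}$ new entries.
The probability that no new entry is eligible on arrival is thus at most $\exp(-\sum_i2^{-j(i)})\le e^{-3}$.

\emph{Later rounds lose little.}
Let $j_0$ be the first round whose pool contains an eligible source, and condition on the history before its examples are drawn.
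In round $j=j_0+t$, call an entry \emph{bad} if $\sup_h|\widehat g_{h,i}-g_{h,i}|>6(t+1)\epsilon_j$.
Each entry has at least $\mu2^j/2$ examples, and $2\sqrt2+\sqrt{t+10}\le6(t+1)$.
By \eqref{eq:conc}, an entry is bad with conditional probability at most $2e^{-t-10}$.

Fix an entry with the least $\theta_i$ in the pool.
By Markov's inequality, except with probability $10e^{-t-10}$, this entry is not bad and fewer than a quarter of all entries are bad.
In that case, either this entry survives, or some survivor is not bad and has a score no larger.
So the least $\theta_i$ in the pool rises by at most $12(t+1)\epsilon_j$.
In the last round the pool has two entries and neither is bad.
The returned $g_{h,i}$ then exceeds the least $\theta_i$ by at most the same expression.

The total increase is at most $12\epsilon_{j_0}\sum_{t\ge0}(t+1)2^{-t/2}\le140\epsilon_{j_0}$.
The total failure probability is at most $e^{-3}+10\sum_{t\ge0}e^{-t-10}<0.06$.
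\end{proof}

Now let $d\le\log k$, so that $\Gamma$ is of order $d\ell\log k$.
Suppose that $m\tau^2\ge Cd\ell\log k$.
Make $q=\lceil\ell\rceil$ independent runs with $\mu=m/(8q(J+1))$. Together they use at most $km/2$ examples.
By Lemma~\ref{lem:halving} at temperature $\tau/2$, some run returns a pair with $g_{h,i}\le\OPT_{\tau/2}$, except with probability $0.06^q\le\delta/2$.

Estimate $g_{h,i}$ for each returned pair from $\lfloor km/(2q)\rfloor$ fresh examples.
This number is positive, since $\OPT_\tau<1$ implies $\tau^2<k$ and hence $km>m\tau^2\ge2q$.
By Hoeffding's inequality, all $q$ estimates have error $O(\ell/\sqrt{km})$, except with probability $\delta/2$.
Since $\ell\le5\log k$, this error is at most $\tau/(4\sqrt k)$ when $C$ is large.
The selected pair therefore satisfies
\[
\Lcal_T(h)\ \le\ g_{h,i}\ \le\ \OPT_{\tau/2}+\frac{\tau}{2\sqrt k}\ \le\ \OPT_\tau ,
\]
where the last step uses $\|\av\|_2\ge1/\sqrt k$ on $\Delta$. This completes the proof of Theorem~\ref{thm:upper}.\qed

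\section{Proof of Proposition~\ref{prop:equal}}
\label{app:equal}
For the upper bound, repeat the net argument of Lemma~\ref{lem:uniform} with the single set $I=[k]$.
With probability at least $1-\delta$, every $h$ satisfies
\[
\|\widehat\gv_h-\gv_h\|_2\ \le\ \tau_0:=\frac{4\sqrt d+\sqrt{2(\ell+k\log5)}}{\sqrt m}.
\]
Minimizing $\langle\widehat\gv_h,\av\rangle+\tau_0\|\av\|_2$ then achieves temperature $2\tau_0$, and $m\tau_0^2=O(d+k)$.

For the lower bound, Lemma~\ref{lem:base} covers bounded $k$ and all $k\le d$.
In the remaining case, let $s=\sqrt{dk}/5$, $p=s/k$ and $r=6\tau/\sqrt s$.
Suppose that $m\tau^2\le s/36$, so that $r^2m\le1$.
Let $P_h$ be the law of the transcript when each source is relevant independently with probability $p$.
As in \eqref{eq:error}, $\hhat=h$ has probability at least $0.9-e^{-s/8}\ge0.8$.
The $k$ samples are independent, so bounding each divergence by the $\chi^2$ divergence gives
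\[
\mathrm{KL}(P_h\|P_0)\ \le\ kp^2\big((1+r^2)^m-1\big)\ \le\ \frac{(e-1)\,d}{25}\ <\ \frac d{10}.
\]
This contradicts \eqref{eq:fano}. Hence $m\tau^2>\sqrt{dk}/180$.\qed

\end{document}
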